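\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem*{propA}{Proposition A}
\newtheorem*{thmA}{Theorem A}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\epsilon}

\title{How spherical are neural networks?\\
\large The Gaussian Hopfield model up to and just beyond the critical line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Hopfield model with $N$ binary neurons and $p$ Gaussian patterns. For $p$ proportional to $N$, Barra, Genovese, Guerra and Tantari found its log-partition function up to $o(N)$ when $\beta\le\beta_c=1/(1+\sqrt{p/N})$. We find it up to an error that vanishes in probability, for every sequence $p\ge1$ and all $\beta\le\beta_c(1+N^{-2/9}/\ln N)$. It is that of the spherical network with the same couplings, plus an explicit function of the fourth moment of their top eigenvector. In this range the correction is negligible exactly when $(\beta/\beta_c-1)_+=o(N^{-1/4})$. For $\beta\ge\beta_c$ in the same range and $p\to\infty$, we deduce a crossover from Gaussian to Tracy--Widom fluctuations. The crossover also holds for binary patterns if $p/N$ stays away from zero.
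\end{abstract}

\section*{Introduction}

The Hopfield network \cite{hopfield} is the basic model of associative memory and, when it stores many patterns, a basic example of a spin glass. Amit, Gutfreund and Sompolinsky \cite{ags} predicted that at load $\alpha=p/N$ the glassy phase begins on the line $\beta_c=1/(1+\sqrt\alpha)$. For Gaussian patterns, Barra, Genovese, Guerra and Tantari \cite{bggt} proved that the quenched and annealed pressures have the same limit for $\beta\le\beta_c$. This is the theorem that we improve.

At the leading order the problem is now solved: the limiting pressure is known at every temperature \cite{ccm,abchim}, see also \cite{bd}. Less is known about the partition function of a given sample. Choo and Lee \cite{cl} obtain Gaussian fluctuations inside the high temperature region. Du, Gong, Huang and Li \cite{dghl} reach the critical point, at fixed load, for the spherical Hopfield model and for a class of perceptrons which they compare with it. They note that their method extends to a distance $O(N^{-1/3})$ past that point. For binary patterns with $p=o(N)$, the overlaps at $\beta=1$ were studied in \cite{gl,tal}.

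The other closest results concern the Sherrington--Kirkpatrick (SK) model. Du and Huang \cite{dh} showed that the ratio of its Ising and spherical partition functions tends to one at the critical point. Cheng, Liu, Shao and Xu \cite{clsx} extended this to a distance $o(N^{-1/4})$ on the cold side. They thereby transferred to Ising spins the Gaussian to Tracy--Widom crossover of the spherical model \cite{landon,jkop}, whose bipartite version is in \cite{cwl}.

Here we show that the spherical approximation breaks down at distance $N^{-1/4}$, and we find what replaces it. Let $Z$ and $S$ be the partition functions of the network with Gaussian patterns and of its spherical version. Let $v$ be the top unit eigenvector of the couplings, and $q=(1-\beta_c/\beta)_+$. For any sequence $p\ge1$ and $\beta\le\beta_c(1+N^{-2/9}/\ln N)$, our main result, Theorem \ref{main}, reads
$$
\ln Z=N\ln2+\ln S-\frac{q^2}{12}\sum_{i=1}^N(N^2v_i^4-3)-\frac{Nq^4}{12}+o_P(1).
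$$
One formula thus covers a single pattern, low and high storage and, as $p\to\infty$, the SK model. The part of the glassy phase that we reach shrinks with $N$. We make no claim for a fixed ratio $\beta/\beta_c>1$, nor that the exponent $2/9$ is optimal.

The idea of dividing by $S$ before computing moments is due to \cite{dh}. Past $N^{-1/4}$ the resulting second moment diverges. The new step is a further reweighting by a function of $v$, which cancels the divergence at the cost of a small shift of the top eigenvalue.

Section One fixes the notation. Section Two sets up the comparison with the sphere and treats the annealed region. Section Three crosses the critical line and draws the consequences for overlaps and fluctuations, and Section Four concludes. The random matrix estimates, which have to hold at every load, are proved in the Appendix.

\section{The model, definitions and notation}

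\subsection{The Hopfield model with Gaussian patterns}

Let $\xi=(\xi_i^\mu)$ be an $N\times p$ matrix of independent standard Gaussians, where $p=p_N\ge1$ is an arbitrary sequence. Put
$$
\alpha=\frac pN,\qquad \beta_c=\frac1{1+\sqrt\alpha},\qquad b=\frac\beta{\beta_c},\qquad q=\Big(1-\frac1b\Big)_+,\qquad J=\frac{\beta_c}N\,\xi\xi^T .
$$
With $\ell=\ln N$, we assume throughout that $\beta=\beta_N$ satisfies
\begin{equation}\label{range}
0<b\le1+N^{-2/9}/\ell .
\end{equation}
The partition function is
$$
Z=\sum_{\sigma\in\{\pm1\}^N}\exp\Big(\frac\beta{2N}\sum_{\mu=1}^p(\xi^\mu\cdot\sigma)^2\Big)=\sum_\sigma e^{\frac b2\sigma\cdot J\sigma}.
$$
It is called $\tilde Z$ in \cite{bggt}. Removing the diagonal couplings subtracts from $\ln Z$ the explicit term $\frac\beta{2N}\sum_{i,\mu}(\xi_i^\mu)^2=\beta p/2+O_P(1)$.

We write $\omega$ for the Boltzmann state, $\Omega=\omega\times\omega$, and $q_{12}=\sigma^1\cdot\sigma^2/N$. The eigenvalues of $J$ are $\lambda_1\ge\dots\ge\lambda_N$, and $v$ is a unit eigenvector for $\lambda_1$. We set
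$$
\Xi=\sum_{i=1}^N(N^2v_i^4-3),\qquad a=\frac{v\cdot\sigma}{\sqrt N},
$$
and denote by $a_j$ the value of $a$ in replica $j$. Given the spectrum, $J=O\,\mathrm{diag}(\lambda)\,O^T$ with $O$ Haar distributed, and $\E_O$ is the average over $O$. In particular $v$ is uniform and independent of the spectrum.

Below, $\zeta$ is a standard Gaussian vector in $\mathbb R^N$ and $H_k$ are the monic Hermite polynomials. Writing $v=\zeta/|\zeta|$ gives $\Xi=\sum_iH_4(\zeta_i)+O_P(1)$, so
\begin{equation}\label{xi}
\Xi/\sqrt{24N}\Rightarrow\mathcal N(0,1).
\end{equation}

\subsection{The spherical counterpart}

Let $\nu$ be the uniform probability on the sphere $|x|^2=N$, and define
$$
S(t)=\int e^{\frac t2x\cdot Jx}\,d\nu(x),\qquad X=\frac Z{2^NS(b)} .
$$
The function $S$ depends only on the spectrum, and $\E_OX=1$, as in the spherical bound of Comets \cite{comets}.

Let $n=\min(N,p)$, $\bar n=\max(N,p)$, $r=\sqrt{n/\bar n}$ and $\gamma=1-\beta_c$. The spectrum has its edge at $\lambda_+=1/\beta_c$, where its natural scale is $\ep=N^{-1/2}(N^{-1/2}+p^{-1/2})^{1/3}$. One checks that
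\begin{equation}\label{scales}
\gamma=\frac{\sqrt{n/N}}{1+r},\quad \ep=\frac{\gamma(1+r)^{4/3}}{n^{2/3}},\quad N^2\ep^3\gamma=1,\quad N^{-2/3}\le\ep\le2N^{-1/2}.
\end{equation}
Put $g(z)=N^{-1}\sum_j(z-\lambda_j)^{-1}$. Its Marchenko--Pastur analogue $\bar g:[\lambda_+,\infty)\to(0,1]$ is the inverse of the restriction to $(0,1]$ of
\begin{equation}\label{zbar}
\bar z(t)=\lambda_++\frac{(1-t)^2}{t(1-t+\gamma t)}\quad(t\le1),\qquad \bar z(t)=\lambda_+\quad(t\ge1).
\end{equation}
The spherical pressure is $G(t)=\frac12\int_0^t(\bar z(u)-1/u)\,du$, that is,
$$
G(t)=\begin{cases}-\frac\alpha2\ln(1-\beta_ct),&t\le1,\\[2pt]
-\frac\alpha2\ln(1-\beta_c)+\frac{t-1}{2\beta_c}-\frac12\ln t,&t\ge1.\end{cases}
$$
Write $2t^2G''(t)=1-h(t)$. Then $h=0$ on $[1,\infty)$, and
\begin{equation}\label{h}
G''\le\tfrac12,\qquad h(t)=1-\Big(\frac{\gamma t}{1-t+\gamma t}\Big)^2\ge\frac{1-t}{1-t+\gamma}\quad(t\le1).
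\end{equation}

\subsection{Regular spectra}

A spectrum is \emph{$K$-regular} if, for some $z_0\ge\lambda_+$,
\begin{gather}
|\lambda_1-\lambda_+|\le K\ep,\qquad\lambda_1-\lambda_2\ge\ep/K,\qquad\ep/K\le z_0-\lambda_1\le K\ep,\tag{R1}\\
1/K\le N\ep\,(1-g(z_0))\le K,\qquad\sum_j(z_0-\lambda_j)^{-2}\le K\ep^{-2},\tag{R2}\\
N\int_{z_0}^\infty|g-\bar g|\,dz\le K\ell.\tag{R3}
\end{gather}
We set $L=N\int_{z_0}^\infty(g-\bar g)\,dz$. If $\lambda_1$ is moved by $o(\ep)$, a $K$-regular spectrum remains $2K$-regular for large $N$, with the same $z_0$.

It is enough to prove our limit theorems along subsequences on which $n$ is constant or diverges. In both cases, by Theorem A of the Appendix, the spectrum is $K$-regular with probability as close to one as we wish, once $K$ and $N$ are large. From now on we therefore condition on a $K$-regular spectrum and take $N$ large. Constants and error terms may depend on $K$, but are uniform in $p$, $b$ and the spectrum.

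Finally we put $\delta=N^{-1/3}\ell^2$. By (\ref{range}),
\begin{equation}\label{small}
N(q^3\delta+q^2\delta^2+\delta^4+q^5)\to0,\qquad q^3=o(\delta^2).
\end{equation}

\section{A sharp description of the annealed region}

\subsection{The spherical partition function}

We begin with a form of the saddle point method for $S$ (compare \cite{bl}) which is uniform in the load. For $0<t\le3$ let $z(t)>\lambda_1$ solve $g(z)=t$, and put $c_j=1/(t(z(t)-\lambda_j))$. Then $\sum_jc_j=N$, and $V^2=\sum_jc_j^2$ lies in $[N,N^2]$. If $f_c$ is the density of $\sum_jc_j\zeta_j^2$, polar coordinates give
$$
S(t)=e^{\Phi(t)}\frac{f_c(N)}{f_{(1,\dots,1)}(N)},\qquad\Phi(t)=\frac N2(tz(t)-1)+\frac12\sum_j\ln c_j .
$$
Moreover $\Phi(0+)=0$ and $\Phi'(t)=\frac N2(z(t)-1/t)$.

We claim that $Vf_c(N)$ lies between two positive universal constants. With $d_j=c_j/V$, this number is the density at zero of $\sum_jd_j(\zeta_j^2-1)$, namely
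$$
\frac1{2\pi i}\int_{i\mathbb R}\prod_je^{-sd_j}(1-2sd_j)^{-1/2}\,ds .
$$
Bend the contour to the rays $\arg s=\pm\pi/3$. There, with $u=2|s|d_j$, the $j$th factor has modulus
$$
e^{-[u+\ln(1-u+u^2)]/4}\le e^{-\min(u,u^2)/8},
$$
because the bracket has derivative at least $\min(u,1)$. Since $\sum_jd_j^2=1$, the product is at most $e^{-\min(|s|,|s|^2)/4}$. This gives the upper bound.

As $d_1\to0$ the integrand tends to $e^{s^2}$, and by dominated convergence the density tends to $(4\pi)^{-1/2}$. So the lower bound holds when $d_1$ is below a universal $d_*>0$. If $d_1\ge d_*$, let $T=\sum_{j\ge2}d_j(\zeta_j^2-1)$, which is centered with variance at most $2$. By the Cantelli and Chebyshev inequalities, $-C\le T<d_*$ has probability bounded below, for a large universal $C$. On this event the density of $d_1\zeta_1^2$ at $d_1-T$ is bounded below. The claim follows, and hence
\begin{equation}\label{saddle}
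\ln S(t)=NG(t)+\frac N2\int_0^t(z(u)-\bar z(u))\,du-\frac12\ln\frac{V^2}N+O(1).
\end{equation}

Consider the part $u\le1$ of the integral. We have $1-g(z_0)=O(1/(N\ep))$ by (R2). By (\ref{zbar}) and (\ref{scales}), also $1-\bar g(z_0)\le C(\ep+\sqrt{\ep\gamma})=O(1/(N\ep))$. Replacing $z,\bar z$ by $z\vee z_0,\bar z\vee z_0$ thus changes the integrand by $O(\ep)$ on a set of length $O(1/(N\ep))$, at a total cost $O(1)$. The two new functions coincide for $u\ge1$, and the region between their graphs is the region between the graphs of $g$ and $\bar g$ over $[z_0,\infty)$. So the integral term in (\ref{saddle}) is $O(\ell)$ for $t\le1$, by (R3), and it equals $L/2+O(1)$ at $t=1$.

For $u\ge1$ we have $z(u)\in(\lambda_1,z_0]$. On this interval (R1) gives $z-\lambda_j\ge c(z_0-\lambda_j)$ for $j\ge2$. Then (R2) yields
$$
\sum_{j\ge2}(z-\lambda_j)^{-2}=O(\ep^{-2}),\qquad\sum_{j\ge2}(z-\lambda_j)^{-1}=N+O(\ep^{-1}).
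$$
Therefore $(z(u)-\lambda_1)^{-1}=N(u-1)+O(\ep^{-1})$. Being also at least $1/(K\ep)$, this quantity is comparable to $\ep^{-1}+N(u-1)$. It follows that for $t\ge1$
$$
N\int_1^t(z(u)-\lambda_1)\,du=O\big(\ln(2+N\ep(t-1))\big),\qquad\frac{V^2}N\asymp n^{1/3}(1+N\ep(t-1))^2 .
$$
Inserting these estimates in (\ref{saddle}), we obtain the following.

\begin{proposition}\label{sph}
For a $K$-regular spectrum and $0\le t\le3$,
$$
\ln S(t)=NG(t)+\frac N2(t-1)_+(\lambda_1-\lambda_+)+\mathcal E(t),\qquad\mathcal E(t)=O(\ell).
$$
For $1\le t\le3$, one has $\mathcal E(t)=\frac12L-\frac16\ln n+O\big(\ln(2+N\ep(t-1))\big)$.
\end{proposition}

\subsection{The comparison between the cube and the sphere}

Let $I(s,t)=\E_O\exp\frac{Nb}2(sJ_{11}+tJ_{22})$, a symmetric convex function. If two points $x,x'$ of the sphere have overlap $Q$, then $xx^T+x'x'^T$ has eigenvalues $N(1\pm Q)$ and zeros. As in \cite{dh}, we get
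\begin{equation}\label{kernel}
\E_OX^2=\sum_QP(Q)\mathcal K(Q),\qquad1=\int_{-1}^1\rho(Q)\mathcal K(Q)\,dQ,
\end{equation}
where $\mathcal K(Q)=I(1+Q,1-Q)/S(b)^2$. Here $P$ is the law of the overlap of two uniform points of the cube, and $\rho(Q)\propto(1-Q^2)^{(N-3)/2}$ is its density on the sphere. Recall that $P(Q)\le e^{-N\mathcal I(Q)}$, where $\mathcal I(Q)=\sum_{k\ge1}Q^{2k}/(2k(2k-1))$. The two rate functions differ by
$$
\psi(Q)=-\tfrac12\ln(1-Q^2)-\mathcal I(Q)=Q^4/6+O(Q^6).
$$

\emph{Small overlaps.} For lattice points $|Q|\le q+\delta$ and $|s-Q|\le1/N$, Stirling's formula and (\ref{small}) give
$$
P(Q)=\frac2N\,\rho(s)\,e^{N\psi(Q)+o(1)}\le\frac2N\,\rho(s)\,e^{Nq^4/6+o(1)} .
$$
By convexity, $\mathcal K(Q)$ is at most its average over $[Q-1/N,Q+1/N]$. These intervals do not overlap. By the second identity in (\ref{kernel}), such $Q$ contribute at most $e^{Nq^4/6+o(1)}$ to $\E_OX^2$.

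\emph{Large overlaps.} We use the inequality
\begin{equation}\label{schur}
I(s,t)\le S(bs)S(bt),\qquad s,t\ge0 ,
\end{equation}
a version of which, with an extra prefactor, is \cite[Lemma 3.4]{clsx}. To prove it, take independent uniform unit vectors $e,e'$, and let $s'\ge t'$ be the two top eigenvalues of $s\,ee^T+t\,e'e'^T$. Then $S(bs)S(bt)=\E I(s',t')$. Since $s'+t'=s+t$ and $s'\ge\max(s,t)$, symmetry and convexity give $I(s',t')\ge I(s,t)$.

By evenness it suffices to consider $Q=q+d\le1$ with $d\ge\delta$. Put
\begin{align*}
D(Q)&=G(b(1+Q))+G(b(1-Q))-2G(b)\\
&=\int_{-Q}^Q(Q-|u|)\,\frac{1-h(b(1+u))}{2(1+u)^2}\,du .
\end{align*}
The same second difference of the function $(t-1)_+$ lies in $[0,bd]$. So (\ref{schur}) and Proposition \ref{sph} give
\begin{equation}\label{PK}
\ln\big(P(Q)\mathcal K(Q)\big)\le N\big(D(Q)-\mathcal I(Q)+C\ep d\big)+C\ell .
\end{equation}
For $-Q\le u\le-Q+d/2$ we have $b(1+u)\le1-d/2$, so that $h(b(1+u))\ge d/(d+2\gamma)$ by (\ref{h}). Since $h\ge0$ everywhere, for $d\le1/4$ we get
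$$
D(Q)-\mathcal I(Q)\le\psi(Q)-\frac{d^3}{16(d+2\gamma)}\le\psi(q)+C(q^3d+d^4)-\frac{d^3}{16(d+2\gamma)} .
$$
The last fraction is at least $d^3/48$. It dominates $\ep d$, because $\ep=o(\delta)$ and $\ep\gamma\le N^{-2/3}=o(\delta^2)$. It also dominates $q^3d$ and $\ell/N$. Hence there is a constant $d_0>0$ such that (\ref{PK}) is at most $Nq^4/6-cNd^3$ for $\delta\le d\le d_0$.

For $d\ge d_0$ we use instead $D(Q)\le b^2Q^2/2$, from (\ref{h}), and $\mathcal I(Q)\ge Q^2/2+Q^4/12$. They bound (\ref{PK}) by $-N(d_0^4/12-o(1))$. Summing over the at most $N+1$ values of $Q$ proves the next statement.

\begin{proposition}\label{second}
Under (\ref{range}), for a $K$-regular spectrum and all $d\ge\delta$,
$$
\E_OX^2\le e^{Nq^4/6+o(1)},\qquad\E_O\big[X^2\,\Omega(|q_{12}|>q+d)\big]\le e^{Nq^4/6-cNd^3}.
$$
\end{proposition}

\subsection{The annealed region at every load}

If $\beta\le\beta_c$ then $q=0$, so $\E_O(X-1)^2\to0$. Together with Proposition \ref{sph}, this gives our first theorem.

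\begin{theorem}\label{ann}
For Gaussian patterns, any sequence $p\ge1$ and any sequence $0<\beta\le\beta_c$,
$$
\ln Z=N\ln2+\ln S(b)+o_P(1)=N\ln2-\frac p2\ln(1-\beta)+O_P(\ln N).
$$
\end{theorem}

\begin{remark}
For bounded $\alpha$, the variable $N^{-1}\ln Z$ lies between $\ln2$ and $\ln2+\lambda_1/2$ and is uniformly integrable. Thus Theorem \ref{ann} contains Theorem 1 of \cite{bggt}.
\end{remark}

\section{Extension beyond the critical line}

In this section $b\ge1$. The factor $e^{Nq^4/6}$ in Proposition \ref{second} may now diverge. To cancel it we introduce the weight
$$
W=\exp\Big(\frac{q^2}{12}\min\big(\Xi,N^{5/9}\sqrt\ell\,\big)+\frac{Nq^4}{12}\Big),
$$
and we shall show that $XW\to1$. By (\ref{range}), we have the deterministic bound
\begin{equation}\label{Wmax}
\ln W\le N^{1/9}\ell^{-3/2}.
\end{equation}

\subsection{The top eigenvector seen from the replicas}

Fix $k\in\{1,2\}$ configurations $\sigma^j$ and condition on the vectors $O^T\sigma^j$. This determines their Boltzmann factors and the numbers $a_j$. By Haar invariance, $v$ is then uniform among the unit vectors with $v\cdot\sigma^j=\sqrt Na_j$. We compute the conditional mean of $W^k$ when
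\begin{equation}\label{core}
\sum_ja_j^2\le N^{-2/9}\qquad\text{and, if $k=2$,}\qquad|q_{12}|\le N^{-2/9}.
\end{equation}

Let $m$ be the projection of $\sqrt Nv$ on the span of the $\sigma^j$, let $s=|m|^2/N$, and let $\Pi$ project on the orthogonal complement. We may write
$$
\sqrt Nv=m+\sqrt{N(1-s)}\,\frac{\Pi\zeta}{|\Pi\zeta|},\qquad m=\sum_j\big(a_j+O(N^{-1/3})\big)\sigma^j .
$$
So $m_i=O(N^{-1/9})$, and expanding with $(\sigma_i^j)^2=1$ gives
\begin{equation}\label{cum}
\sum_im_i^4-3Ns^2=-2N\sum_ja_j^4+O(N^{1/3}).
\end{equation}

Let $\mathcal G_0=\{\max_i|\zeta_i|\le N^{1/16}\}$. If $P_i$ are deterministic polynomials of degree at most four with bounded coefficients, truncation at $N^{1/16}$ and Bernstein's inequality show that
$$
\Big|\sum_i\big(P_i(\zeta_i)-\E P_i(\zeta_i)\big)\Big|\le CN^{5/9}
$$
with probability $1-O(e^{-N^{1/9}})$. Let $\mathcal G\subset\mathcal G_0$ be the event on which this holds for the finitely many sums used below. Its complement has probability $O(e^{-N^{1/9}})$.

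On $\mathcal G$ both $|\zeta|^2-N$ and $\zeta\cdot\sigma^j$ are $O(N^{5/9})$. Hence
$$
\sqrt Nv=u+\theta_0\zeta+\sum_j\theta_j\sigma^j,\qquad u=m+\sqrt{1-s}\,\zeta,\qquad\theta_0,\theta_j=O(N^{-4/9}).
$$
Since $|v|=1$, we have $\Xi=\sum_iH_4(\sqrt Nv_i)$, which we expand around $u$. The first order terms involve $\sum_iH_3(u_i)\zeta_i$ and $\sum_iH_3(u_i)\sigma_i^j$. Their means are
$$
3\sqrt{1-s}\sum_i(m_i^2-s)=0,\qquad\sum_i(m_i^3-3sm_i)\sigma_i^j=O(N^{2/3}),
$$
so these terms are $O(N^{2/9})$. The higher order terms are at most $CN^{-8/9}\sum_i(1+\zeta_i^4)=O(N^{1/9})$. Finally, $H_4(u_i)-H_4(\zeta_i)$ is a polynomial in $\zeta_i$ with coefficients $O(N^{-1/9})$ and mean $m_i^4-6sm_i^2+3s^2$. With (\ref{cum}), we conclude that on $\mathcal G$
$$
\Xi=T-2N\sum_ja_j^4+O(N^{4/9}),\qquad T=\sum_iH_4(\zeta_i)=O(N^{5/9}).
$$
So the truncation in $W$ is inactive on $\mathcal G$. The error is harmless, because $q^2N^{4/9}\le\ell^{-2}$.

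For $0\le\theta\le q^2$, the product $\theta H_4(\zeta_i)$ is uniformly small on $\mathcal G_0$. As $\E H_4=0$ and $\E H_4^2=24$, a Taylor expansion in each coordinate gives
$$
\E[e^{\theta T};\mathcal G_0]=\big(1+12\theta^2+o(1/N)\big)^N=e^{12N\theta^2+o(1)} .
$$
Take $\theta=kq^2/12$. By Cauchy--Schwarz and the same formula at $2\theta$, replacing $\mathcal G_0$ by $\mathcal G$ costs at most $e^{-N^{1/9}/3}$. By (\ref{Wmax}), the contribution of $\mathcal G^c$ to the mean of $W^k$ is just as small. Both errors are negligible, since $Nq^4$ and $Nq^2a_j^4$ are $o(N^{1/9})$. We have proved the following.

\begin{proposition}\label{planted}
For $k=1,2$, uniformly under (\ref{range}) and (\ref{core}),
$$
\E_O\big[W^k\,\big|\,(O^T\sigma^j)_{j\le k}\big]=\exp\Big(-\frac{kNq^2}6\sum_ja_j^4+\frac{k(k+1)}{12}Nq^4+o(1)\Big).
$$
\end{proposition}

\subsection{The reweighted moments}

Multiplying the Boltzmann factor by $e^{\eta a^2}$ amounts to moving $\lambda_1$ by $2\eta/(Nb)$. For $|\eta|\le\eta_0=N^{1/3}/\ell$ this shift is $o(\ep)$, so the new spectrum is $2K$-regular. Let $S_\eta$ and $X_\eta$ be the corresponding quantities. Then
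\begin{equation}\label{tilt}
X\,\omega\big(e^{\eta(a^2-q)}\big)=M(\eta)X_\eta,\qquad M(\eta)=e^{-\eta q}\,\frac{S_\eta(b)}{S(b)}\le N^C .
\end{equation}
The inequality follows from Proposition \ref{sph}, since $\frac N2(b-1)\cdot\frac{2\eta}{Nb}=\eta q$. Note that $M(\eta)$ is the mean of $e^{\eta(a^2-q)}$ in the spherical Boltzmann state.

\emph{First moment.} We have $\eta_0\delta=\ell$. By (\ref{tilt}) at $\pm\eta_0$, the event $\mathcal A=\{|a^2-q|\le C_1\delta\}$ has spherical Boltzmann probability $1-o(1)$ if $C_1$ is large. On $\mathcal A$, Proposition \ref{planted} and (\ref{small}) show that the conditional mean of $W$ is $\exp(-Nq^2(a^4-q^2)/6+o(1))=1+o(1)$. Since each $O^T\sigma$ is uniform on the sphere,
\begin{equation}\label{first}
\E_O[XW]\ge\E_O[XW\omega(\mathcal A)]=1+o(1).
\end{equation}

\emph{Second moment.} We expand $\E_O(XW)^2$ over pairs of replicas and distinguish three cases.

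Suppose first that (\ref{core}) holds. Since $a_j^4\ge q^2+2q(a_j^2-q)$, Proposition \ref{planted} bounds the conditional mean of $W^2$ by
$$
\exp\Big(\eta_1\sum_{j=1}^2(a_j^2-q)-\frac{Nq^4}6+o(1)\Big),\qquad\eta_1=-\frac23Nq^3 .
$$
Here $|\eta_1|\le\eta_0/\ell^2$, so Jensen's inequality gives $M(\eta_1)\le M(-\eta_0)^{|\eta_1|/\eta_0}\le e^{C/\ell}$. By (\ref{tilt}) and Proposition \ref{second}, applied to the shifted spectrum, this case contributes at most
\begin{equation}\label{cancel}
e^{-Nq^4/6+o(1)}\,M(\eta_1)^2\,\E_OX_{\eta_1}^2\le1+o(1).
\end{equation}

The pairs with $|q_{12}|>N^{-2/9}$ contribute at most $e^{-cN^{1/3}}$, by (\ref{Wmax}) and the second bound of Proposition \ref{second}.

For the pairs with $a_1^2+a_2^2>N^{-2/9}$ we use (\ref{Wmax}) and the exponential Chebyshev inequality. They contribute at most
$$
e^{2N^{1/9}\ell^{-3/2}}\,e^{-\eta_0(N^{-2/9}-2q)}\,M(\eta_0)^2\,\E_OX_{\eta_0}^2\le e^{-N^{1/9}/(2\ell)} .
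$$

Together with (\ref{first}), these bounds give $\E_O(XW-1)^2\to0$. By (\ref{xi}), the truncation in $W$ is inactive with probability tending to one. Recalling Theorem \ref{ann} for $b\le1$, we reach the main result.

\begin{theorem}\label{main}
For Gaussian patterns, any sequence $p\ge1$ and any sequence $0<\beta\le\beta_c(1+N^{-2/9}/\ln N)$,
$$
\ln Z=N\ln2+\ln S(b)-\frac{q^2}{12}\sum_{i=1}^N(N^2v_i^4-3)-\frac{Nq^4}{12}+o_P(1),
$$
where $b=\beta/\beta_c$ and $q=(1-1/b)_+$.
\end{theorem}

\begin{remark}\label{quarter}
If $N^{1/4}q\to c<\infty$, then by (\ref{xi}) $\ln X$ converges in law to a Gaussian with mean $-c^4/12$ and variance $c^4/6$. If $N^{1/4}q\to\infty$, then $X\to0$ in probability. So, within (\ref{range}), $X\to1$ in probability if and only if $q=o(N^{-1/4})$.
\end{remark}

\begin{remark}
Since the sequences are arbitrary, the convergence is uniform in $p$ and $b$. As $p\to\infty$ at fixed $N$, the matrix $J-\alpha\beta_c\mathrm{Id}$ converges in law to a GOE matrix with off-diagonal variance $1/N$. Neither $X$ nor $v$ feels the shift. Hence Theorem \ref{main} also holds for the SK model at inverse temperature $b$, and the range $o(N^{-1/4})$ of the comparison in \cite[Proposition 3.1]{clsx} is optimal.
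\end{remark}

\subsection{Overlaps and free energy fluctuations}

The same estimates describe the Boltzmann state. Since $\E_O[XW]\to1$, (\ref{first}) implies $\omega(\mathcal A)\to1$ in probability. Inserting the indicator of $|q_{12}|>q+\delta$ in the computation leading to (\ref{cancel}) gives
$$
\E_O\big[(XW)^2\,\Omega(|q_{12}|>q+\delta)\big]\le e^{-c\ell^6}.
$$
If $q/\delta\to\infty$, it follows that $\omega(a^2)\ge q(1-o_P(1))$ and $\Omega(q_{12}^2)\le q^2(1+o_P(1))$. With $\Gamma=\omega(\sigma\sigma^T)/N$ we have $\Omega(q_{12}a_1a_2)=|\Gamma v|^2\ge(v\cdot\Gamma v)^2=\omega(a^2)^2$. Therefore
$$
\Omega\big((q_{12}-a_1a_2)^2\big)\le\Omega(q_{12}^2)-\omega(a^2)^2=o_P(q^2).
$$
The state thus splits into two symmetric parts, aligned with $v$ and $-v$.

\begin{theorem}
In the setting of Theorem \ref{main}, assume that $N^{1/3}q/(\ln N)^2\to\infty$. Then $a^2/q\to1$ and $q_{12}/q-\mathrm{sgn}(a_1a_2)\to0$ in probability under $\E\Omega$.
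\end{theorem}

We turn to the law of $\ln Z$, assuming $n\to\infty$. Define
\begin{gather*}
w=\tfrac12N\ep(b-1),\qquad s_N^2=\tfrac16\ln n+w^2,\\
F_N=N\Big(\ln2+G(b)-\frac{q^4}{12}\Big)-\frac{\ln n}{12},
\end{gather*}
and
\begin{equation}\label{Ytau}
Y=\frac{L-\frac16\ln n}{\sqrt{\frac23\ln n}},\qquad\tau=\frac{\lambda_1-\lambda_+}\ep .
\end{equation}
By (\ref{scales}), $q^2\sqrt N\le Cqn^{1/6}w=o(s_N)$, and clearly $\ln(2+2w)=o(s_N)$. So for regular spectra Theorem \ref{main} and Proposition \ref{sph} give
\begin{equation}\label{decomp}
\ln Z=F_N+\sqrt{\tfrac16\ln n}\;Y+w\tau+o_P(s_N).
\end{equation}
Theorem A shows that $Y$ and $\tau$ behave as independent Gaussian and Tracy--Widom variables, up to a tolerance which can be sent to zero after $N\to\infty$. This identifies the limit law for Gaussian patterns.

To change the law of the patterns we use Lindeberg's method, as was done for the SK model in \cite{ch,clsx}. Assume that the $\xi_i^\mu$ are independent, with
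\begin{equation}\label{subg}
\E(\xi_i^\mu)^2=1,\qquad\E e^{t\xi_i^\mu}\le e^{t^2/2}\ \ (t\in\mathbb R),\qquad\liminf_{N\to\infty}p/N>0 .
\end{equation}
Their first and third moments then vanish, and $\limsup\beta<1$. Fix constants with $\limsup\beta<\beta'<\beta''<1$.

In the bipartite representation used in \cite{bggt}, $Z$ is the sum over $\sigma$ of the mean of $\exp(\sqrt{\beta/N}\sum_{i,\mu}\xi_i^\mu\sigma_iz_\mu)$ over standard Gaussians $z_\mu$. Derivatives of $\ln Z$ in $\xi_i^\mu$ are thus cumulants of $\sqrt{\beta/N}\,\sigma_iz_\mu$. If $\varphi$ has four bounded derivatives, the fourth derivative of $\varphi((\ln Z-F_N)/s_N)$ in $\xi_i^\mu$ is at most $C\beta^2N^{-2}s_N^{-1}\omega(z_\mu^4)$ in absolute value.

Given $\sigma$, the variable $z_\mu$ is Gaussian with variance one and mean $\sqrt\beta\,m_\mu$, where $m_\mu=\xi^\mu\cdot\sigma/\sqrt N$. If $\omega_\mu$ is the state without pattern $\mu$, then
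$$
\omega(z_\mu^4)\le C\,\frac{\omega_\mu\big((1+m_\mu^4)e^{\beta m_\mu^2/2}\big)}{\omega_\mu\big(e^{\beta m_\mu^2/2}\big)}\le C'\omega_\mu\big(e^{\beta'm_\mu^2/2}\big),
$$
because the denominator is at least one. For fixed $\sigma$, Gaussian linearization and (\ref{subg}) give $\E e^{\beta''m_\mu^2/2}\le(1-\beta'')^{-1/2}$. This remains true if some entries are replaced by Gaussians and one is multiplied by a number in $[0,1]$.

Now replace the entries by Gaussians one at a time. The Taylor terms up to order three cancel. Since $\omega_\mu$ is independent of $\xi^\mu$, H\"older's inequality bounds the mean of each integral remainder by $C\beta^2N^{-2}s_N^{-1}$. The total error is $C\alpha\beta^2/s_N$, which vanishes because $\alpha\beta^2\le b^2$. This completes the proof of the last theorem of this section.

\begin{theorem}\label{fluct}
Let $p\to\infty$ and $\beta_c\le\beta\le\beta_c(1+N^{-2/9}/\ln N)$. Suppose that the patterns are Gaussian, or that their entries are independent and (\ref{subg}) holds. If $w/s_N\to c\in[0,1]$, then
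$$
\frac{\ln Z-F_N}{s_N}\Rightarrow\sqrt{1-c^2}\,\chi+c\,\mathrm{TW}_1 ,
$$
where $\chi$ is a standard Gaussian and $\mathrm{TW}_1$ is an independent GOE Tracy--Widom variable.
\end{theorem}

\begin{remark}
Condition (\ref{subg}) covers the original network with uniform $\pm1$ patterns at high storage. At low storage, take Gaussian patterns, $\beta=1$ and $1\ll p\le N^{5/9}/(\ln N)^2$. Then Theorem \ref{fluct} gives $2p^{-1/3}(\ln Z-F_N)\Rightarrow\mathrm{TW}_1$.
\end{remark}

\section{Conclusions and Outlook}

At every load, the partition function of the Gaussian network is determined up to a factor $1+o_P(1)$ by the eigenvalues of its couplings, throughout the annealed region and at relative distance $o(N^{-1/4})$ beyond it. At distance $N^{-1/4}$ the binary nature of the neurons becomes visible. Up to distance $N^{-2/9}/\ln N$ it enters through a single further random quantity, the fourth moment of the top eigenvector.

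Our method stops there because it needs $Nq^3\delta\to0$, where $\delta$ bounds the thermal fluctuations of $a^2$. We expect that at high storage further eigenvectors matter beyond this point, but we have not proved it. It also remains open whether Theorem \ref{main} has an analogue for binary patterns, for which we obtained only the limit law.

\section*{Appendix.\\Fluctuation Theory for the Spectrum}

We show here that the spectrum is regular and find the joint law of the variables (\ref{Ytau}). The tool is a loop equation, as used for central limit theorems in \cite{joh} and for local laws in \cite{bmp}. We rely on one external result, \cite[Theorem 1.4 and Proposition 3.5]{rrv}: \emph{if $n\to\infty$, with no restriction on $\bar n/n$, then $\ep^{-1}(\lambda_1-\lambda_+,\lambda_2-\lambda_+)$ converges in law to a pair of almost surely distinct real variables, the first of which is $\mathrm{TW}_1$.}

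\medskip
\emph{The loop equation.} Put $x_i=2+(\lambda_i-\lambda_+)/\gamma$ for $i\le n$, and $A(x)=1+r^2+rx$. The nonzero eigenvalues of $\xi\xi^T$ are $\bar nA(x_i)$. On the set where all $A(x_i)>0$, the $x_i$ therefore have the Wishart density, proportional to
$$
\prod_{i<j}|x_i-x_j|\prod_iA(x_i)^{(\bar n-n-1)/2}e^{-\bar nA(x_i)/2}.
$$
For $y\ge2$ write $y=2+\kappa=u+1/u$ with $0<u\le1$, and define
\begin{gather*}
R=\sqrt{y^2-4},\qquad m_-=\frac u{1+ru},\qquad m_+=\frac1{r+u},\qquad s=\sum_i\frac1{y-x_i},\\
\Delta=s-nm_-,\qquad U=\sum_i\frac{A(x_i)}{(y-x_i)^2},\qquad D_y=\sum_i\frac{A(x_i)}{y-x_i}\,\partial_{x_i}.
\end{gather*}
From now on $A$ without argument means $A(y)$, and primes are derivatives in $y$. Thus $U=-(As)'\ge0$.

Let $z=\lambda_++\gamma\kappa=\beta_c(1+\sqrt\alpha\,u)(1+\sqrt\alpha/u)$. Formula (\ref{zbar}) gives $\beta_c\bar g(z)=u/(u+\sqrt\alpha)$, which can be rewritten as the first of the identities
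\begin{equation}\label{dict}
N\gamma\,\bar g(z)=nm_-+(N-n)\gamma/z,\qquad N\gamma\,(g-\bar g)(z)=\Delta(y).
\end{equation}

We integrate $D_y$ by parts against the density. There are no boundary terms, because the product of the field and the density has no flux through $x_i=x_j$ or $A(x_i)=0$. The divergence of the field, the Vandermonde factor and the weight contribute respectively
$$
-As',\qquad\tfrac12A(s^2+s'),\qquad\tfrac12n^2-\tfrac12(ny+2nr+r)s .
$$
Twice their sum is $A(s-nm_-)(s-nm_+)+U$, and $A(m_+-m_-)=R$. This proves the following identity.

\begin{propA}
If $F$ is a bounded Lipschitz function of $x_1\ge\dots\ge x_n$ supported in $\{x_1\le y'\}$ for some $y'<y$, then
\begin{equation}\label{loop}
\E\big[F\,(nR-A\Delta)\Delta\big]=\E[FU]+2\,\E[D_yF].
\end{equation}
\end{propA}

\emph{A cutoff.} Let $n\to\infty$ and fix a tolerance $\vartheta>0$. The constants $K_1,\dots,K_4$ will be chosen large, in this order, depending on $\vartheta$. Let $\chi_K$ be a smooth function with values in $[0,1]$, equal to one on $[-K,K]$ and to zero outside $[-2K,2K]$.

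Take $F_1=\chi_{K_1}(n^{2/3}(x_1-2))$ and $y_1=2+4K_1n^{-2/3}$. On the support of $F_1$, for $y\ge y_1$, we have $y-x_i\ge\kappa/2$ and $A(x_i)\le C$. Since $A\ge1$ and $nR(y_1)=O(n^{2/3})$, equation (\ref{loop}) gives
$$
\E\big[F_1\,(\Delta(y_1)^2+U(y_1))\big]\le Cn^{4/3}.
$$
By \cite{rrv} and Markov's inequality, the function
$$
\Theta=F_1\;\chi_{K_2}\big(n^{-2/3}\Delta(y_1)\big)\,\chi_{K_2}\big(n^{-4/3}U(y_1)\big)
$$
equals one with probability at least $1-\vartheta/4$. On its support, for $y\ge y_1$, we have $D_y\Delta(y_1)\le2U(y_1)/\kappa$ and $D_yU(y_1)\le Cn^{2/3}U(y_1)/\kappa$, and both derivatives are nonnegative. As $s$ and $U$ decrease in $y$, we get there
\begin{equation}\label{cut}
|D_y\Theta|\le Cn^{2/3}/\kappa,\qquad U\le Cn^{4/3},\qquad s\le nm_-(2)+Cn^{2/3}.
\end{equation}

\emph{The size of $\Delta$.} We have
$$
A\,(m_+-m_-(2))=\frac{(1+ru)(1-u)}{u(1+r)}\ge\frac R4 .
$$
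On the support of $\Theta$, for $\kappa\ge K_3n^{-2/3}$, it follows that
$$
nR-A\Delta=A(nm_+-s)\ge nR/4-CAn^{2/3}\ge nR/8 .
$$
Put $e=\|\Theta\Delta(y)\|_2$ and $f=\|\Theta U(y)\|_2+n^{2/3}/\kappa$. Apply (\ref{loop}) to $F=\Theta^2\Delta(y)$ and use $D_y\Delta(y)\le2U/\kappa$. This gives $nRe^2\le Cf(e+1/\kappa)$, hence
\begin{equation}\label{boot}
e\le C\Big(\frac f{nR}+\sqrt{\frac f{nR\kappa}}\,\Big).
\end{equation}
For $\kappa\le1$, the bound $f\le Cn^{4/3}$ first yields $e\le Cn^{1/3}\kappa^{-1/2}$. By convexity of $s$,
$$
U(y)\le-Cs'(y)\le\frac{2C}\kappa\big(s(y-\kappa/2)-s(y)\big).
$$
So for $2K_3n^{-2/3}\le\kappa\le1$ we obtain $f\le C(n\kappa^{-1/2}+n^{1/3}\kappa^{-3/2})\le C'n\kappa^{-1/2}$. For $\kappa\ge1$ we have directly $f\le Cn/\kappa$. A second use of (\ref{boot}) gives
\begin{equation}\label{local}
\|\Theta\Delta(y)\|_2\le\frac C{\kappa\sqrt{1+\kappa}},\qquad\kappa\ge2K_3n^{-2/3}.
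\end{equation}

\emph{Regularity.} Let $\kappa_0=K_4n^{-2/3}$, $y_0=2+\kappa_0$ and $z_0=\lambda_++\gamma\kappa_0$. We check each condition, for large $K$, outside $\{\Theta\ne1\}$ and a further event of probability at most $\vartheta/4$.

Condition (R1) follows from \cite{rrv}. Condition (R3) follows from (\ref{dict}) and Markov's inequality, as (\ref{local}) gives $\E[\Theta\int_{y_0}^\infty|\Delta|\,dy]\le C\ln n$. For (R2), we use $\bar g(\lambda_+)=1$ and (\ref{dict}) to write
\begin{equation}\label{R2}
N\gamma(1-g(z_0))=n\big(m_-(2)-m_-(y_0)\big)-\Delta(y_0)+(N-n)\gamma\Big(\frac1{\lambda_+}-\frac1{z_0}\Big).
\end{equation}
The first term is of order $\sqrt{K_4}\,n^{2/3}$. By (\ref{local}), $|\Delta(y_0)|$ is at most half of it with the required probability, if $K_4$ is large. The last term lies in $[0,n\kappa_0]$. With (\ref{scales}), this proves the first part of (R2). The sum in the second part is at most $-s'(y_0)/\gamma^2+N$, and $-s'\le U+s\le Cn^{4/3}$ by (\ref{cut}).

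If instead $n=p$ is constant, the $x_i$ are the eigenvalues of $(\xi^T\xi-N-p)/\sqrt{Np}$. By the central limit theorem they converge in law to those of a $p\times p$ GOE matrix, which are distinct. (For $p=1$ we have $\lambda_2=0$.) Take for $y_0$ a large constant. With probability at least $1-\vartheta$, condition (R1) holds and all $|x_i|\le y_0/2$. Then $\Delta(y)=O(y^{-2})$ for $y\ge y_0$, which gives (R3). Also $nm_-(2)-s(y_0)\ge n/4$ and $s'(y_0)=O(1)$, which give (R2) through (\ref{R2}).

\medskip
\emph{The joint law.} Let again $n\to\infty$. By (\ref{dict}), $L=\int_{y_0}^\infty\Delta\,dy$. Take $F=\Theta^2e^{i\theta Y+i\theta'\tau}$, with $\theta,\theta'$ in a bounded set. Dividing (\ref{loop}) by $nR$ and integrating gives
\begin{equation}\label{stein}
\E[FL]=\E\Big[F\int_{y_0}^\infty\frac{A\Delta^2+U}{nR}\,dy\Big]+2\,\E\int_{y_0}^\infty\frac{D_yF}{nR}\,dy .
\end{equation}
By (\ref{local}), the term with $\Delta^2$ is $O(n^{-1}\kappa_0^{-3/2})=O(1)$.

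Since $Am_-=r+u$ and $u'=-u/R$, we have $U=nu/R-(A\Delta)'$. Writing $u_0=u(y_0)$ and integrating by parts,
$$
\int_{y_0}^\infty\frac U{nR}\,dy=-\frac12\ln(1-u_0^2)+\frac{A\Delta}{nR}(y_0)-\int_{y_0}^\infty\frac{yA\Delta}{nR^3}\,dy .
$$
The first term is $\frac16\ln n+O(1)$. By (\ref{local}), the other two contribute $O(1)$ to (\ref{stein}).

In $D_yF$, the derivatives of $\Theta$ and $\tau$ are $O(n^{2/3}/\kappa)$, and they also contribute $O(1)$. There remains the derivative of $L$, for which $\partial_{x_i}L=1/(y_0-x_i)$ gives
$$
D_yL=\sum_i\frac{A(x_i)}{(y-x_i)(y_0-x_i)}=\frac{nuu_0}{1-uu_0}+\frac{(A\Delta)(y_0)-(A\Delta)(y)}{y-y_0}.
$$
For $\kappa\le2\kappa_0$ this is at most $U(y_0)\le Cn^{4/3}$, and it contributes $O(1)$. For $\kappa\ge2\kappa_0$, the last fraction multiplied by $\Theta$ has $L^2$ norm $O(n^{2/3}/\kappa)$, and again contributes $O(1)$. The first fraction, divided by $nR$, integrates over $\kappa\ge2\kappa_0$ to
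$$
-\ln\big(1-u_0\,u(2+2\kappa_0)\big)=\tfrac13\ln n+O(1).
$$
Hence (\ref{stein}) becomes $\E[FY]=i\theta\,\E F+o(1)$, that is, $\partial_\theta\E F=-\theta\,\E F+o(1)$. We solve this equation from $\theta=0$, remove the cutoff at a cost $2\,\mathbb P(\Theta\ne1)$, and use $\tau\Rightarrow\mathrm{TW}_1$. The outcome is the statement used in the text.

\begin{thmA}
Let the patterns be Gaussian, and let $n$ be constant or tend to infinity. For every $\vartheta>0$ there are $K$ and a deterministic sequence $z_0$ such that, for large $N$, the spectrum is $K$-regular with this $z_0$ with probability at least $1-\vartheta$. If $n\to\infty$, then moreover, for every $B>0$,
$$
\limsup_{N\to\infty}\ \sup_{|\theta|,|\theta'|\le B}\big|\E e^{i\theta Y+i\theta'\tau}-e^{-\theta^2/2}\,\E e^{i\theta'\mathrm{TW}_1}\big|\le\vartheta .
$$
\end{thmA}

\end{document}
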